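\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\tr}{\mathrm{tr}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{\Large Polynomial-Time Maximum Likelihood on Model-Generated Data for Additive Mixtures of Temporal ERGMs without Influential Dyads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The likelihood of a mixture of temporal exponential-family random graph models is a sum over all assignments of nodes to communities, and in practice it is replaced by a variational lower bound. We show that the likelihood itself can be maximized in polynomial time on data generated by the model. We consider mixtures with bounded additive community effects, a fixed number of time points and of statistics, and dyads that evolve independently given the memberships. We assume that every dyad has polylogarithmically small leverage. In the formation--persistence model with one transition, this says that each node has polylogarithmically many neighbors and non-neighbors. The initial network is otherwise arbitrary, and communities may be arbitrarily small or close together. With high probability, an annealed Metropolis algorithm samples the posterior of all memberships in total variation and evaluates the likelihood, both to any inverse polynomial accuracy. For a fixed number of communities, this gives the global maximum of the log-likelihood to the same accuracy. It also gives a selection rule that finds the number of communities, below a fixed upper bound, whenever some test can exclude smaller models at a sufficiently small inverse polynomial level. For worst-case transitions under the same leverage condition, approximating the maximum log-likelihood is NP-hard. The polynomial exponents are not optimized.
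\end{abstract}

\section{Introduction}

Nodes of an evolving network differ in how readily they form ties and in how long they keep them. Temporal exponential-family random graph models (TERGMs) describe such dynamics one transition at a time \citep{hanneke,kh}. Building on \citet{vu}, \citet{lxh} introduced finite mixtures of these models for clustering. Each community $k$ has a parameter vector $\theta_k$, and a dyad joining communities $k$ and $l$ evolves with parameter $\theta_k+\theta_l$. Their stated target is the maximum likelihood estimate. With $n$ nodes and $K$ communities the likelihood has $K^n$ terms, so they maximize a variational lower bound instead and choose $K$ by a conditional likelihood criterion.

Similar substitutions are standard for stochastic block models \citep{daudin}. Their justification relies on communities that are distinct enough for almost all memberships to be recovered \citep{celisse,bickel}, as do guarantees for particular variational and Metropolis algorithms \citep{liu,zhuo}. The simulation estimator of the marginal likelihood in \citet{metodiev} is consistent as the number of draws grows, which does not bound the number of draws needed. Maximizing a likelihood and choosing $K$ require a guarantee of a different kind. Fitted models with a surplus community, or with two nearly equal communities, leave many memberships uncertain, and such models must be compared on the scale of a few units of log-likelihood.

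For unrestricted block models no such guarantee is expected. They have regimes in which communities are statistically detectable but apparently not in polynomial time \citep{decelle,bbh}. Consider, for instance, two blocks, one of proportion $n^{-2/3}$, with edge probability $3/4$ inside that block and $1/2$ elsewhere. The maximum log-likelihood distinguishes this model from an Erd\H{o}s--R\'enyi graph, and doing so efficiently would solve a planted clique problem. ERGM normalizing constants are hard for a separate reason \citep{bde}, which does not arise here because dyads are conditionally independent.

We prove that the additive parameterization removes the obstruction, provided that no single dyad carries much of the information about a node. On data generated by the model, the posterior can be sampled and the likelihood evaluated in polynomial time, uniformly over all mixing proportions and all community parameters in a bounded set. For fixed $K$, the global maximum likelihood problem can then be solved in polynomial time. Degrees may be highly unequal, and the initial network may have any pattern of triangles, bottlenecks and bipartite pieces. No separation between communities is assumed. To our knowledge, no such guarantee was previously available for these models. The randomness of the data is essential, since we also prove NP-hardness for worst-case transitions.

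The proof compares two independent draws from the posterior. Given the unordered pair of labels at every node, the choice of which draw receives which label is an Ising model without external field. This is the duplication device behind replica Monte Carlo \citep{sw}. The model is at high temperature if an interaction matrix has norm less than one. We show that this norm is governed by the product of the Fisher information about a node and its mean posterior variance. That product is less than one for every prior, because the posterior mean is at least as accurate as the best linear estimator. Hence no parameter value reaches the phase transition. We turn the norm bound into a spectral gap by the Bochner method \citep{bcdp}; for related spectral conditions see \citet{ekz} and \citet{ajkpv}. Annealing under a weak Poincar\'e inequality follows \citet{hmrw}, and the passage from sampling to counting follows \citet{jvv}.

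Section~\ref{sec:method} gives the model and the results on likelihood inference. Section~\ref{sec:selection} treats the number of communities, and Section~\ref{sec:computation} describes the algorithm. All proofs are in the Appendix.

\section{Methodology}\label{sec:method}

\subsection{Additive mixtures of discrete time ERGMs}

Fix positive integers $p$ and $T$ and a bound $b>0$, and put $\Theta=[-b,b]^p$. We observe undirected networks $\mathbf Y_1,\dots,\mathbf Y_T$ on $n$ nodes and condition on an initial network $\mathbf y_0$. The memberships $Z_1,\dots,Z_n$ are independent, with distribution $\pi$ on $\{1,\dots,K\}$. Given the memberships, the dyads $e=uv$ evolve independently, and
\begin{equation}\label{model}
\mathrm{logit}\ \pr(Y_{t,e}=1\mid \text{past},Z)=o_{t,e}+x_{t,e}'(\theta_{Z_u}+\theta_{Z_v}),\qquad t=1,\dots,T.
\end{equation}
The offset $o_{t,e}\in\mathbb R$ and the change statistic $x_{t,e}\in[-b,b]^p$ are known functions of the whole of $\mathbf y_0$, of fixed covariates, and of the dyad's own past $Y_{1,e},\dots,Y_{t-1,e}$. We call these functions the design. The parameter is $\vartheta=(\pi,\theta_1,\dots,\theta_K)$ with $\theta_k\in\Theta$. Proportions may vanish and community parameters may coincide.

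Let $P_e(y_e\mid\eta)$ be the probability of the history $y_e$ when $\theta_{Z_u}+\theta_{Z_v}=\eta$. The likelihood is
\[
L_\vartheta(\mathbf y)=\sum_{z}\ \prod_{v}\pi_{z_v}\prod_{e=uv}P_e(y_e\mid\theta_{z_u}+\theta_{z_v}),\qquad \ell(\vartheta)=\log L_\vartheta(\mathbf Y).
\]

\bigskip
\noindent\textbf{Remark 1}: We keep memberships fixed over time, as in the simulations of \citet{lxh}. Their displayed likelihood (9) sums over memberships separately at each transition. It is a product of likelihoods of our form with $T=1$. For $T=1$, \eqref{model} allows any bounded change statistic of the previous network, including a normalized count of shared partners.

\bigskip
Let $B_e$ be the Fisher information matrix of $P_e(\cdot\mid\eta)$ at $\eta=0$, and let $B_v=\sum_{e\ni v}B_e$. Our one assumption on the design does not involve the unknown $\pi$ or $\theta_k$.

\bigskip
\noindent\textbf{Condition L}: Every $B_v$ is positive definite, and for every node $v$, every dyad $e\ni v$ and every possible value $x$ of any $x_{t,e}$,
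\[
x'B_v^{-1}x\le (K\log n)^{-32}.
\]

\bigskip
\noindent\textbf{Example 1}: The stability model has $x_{t,e}=2Y_{t-1,e}-1$ and no offset. The left side of Condition L is $4/\{T(n-1)\}$ for every $\mathbf y_0$.

\bigskip
\noindent\textbf{Example 2}: The formation--persistence model has $x_{t,e}=(1-Y_{t-1,e},\,Y_{t-1,e})'$. First suppose there is no offset. For $T\ge2$ the left side of Condition L is $O(1/n)$ for every $\mathbf y_0$. For $T=1$ the condition says that each node has at least $4(K\log n)^{32}$ neighbors and as many non-neighbors in $\mathbf y_0$. To keep the networks sparse, one gives formation the offset $\log(d/n)$, where $d\le n$ \citep{khm}. If $T\ge2$ and the degrees of $\mathbf y_0$ are at most $n/2$, the left side is then $O(1/d)$, so a polylogarithmic $d$ suffices for fixed $K$.

\subsection{Posterior sampling and maximum likelihood}

Running times count arithmetic operations, exponentials, logarithms and uniform random draws. Throughout, $A$ is a positive integer.

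\begin{theorem}\label{thm:sample}
Fix $p,T,b$ and $A$. There is a randomized algorithm, running in time $n^{O(A)}$, that takes a design, a parameter $\vartheta$ and data $\mathbf y$, and returns memberships $\tilde Z$ and a number $\hat L_\vartheta(\mathbf y)\ge0$. For $n\ge n_0(p,T,b,A)$, every $K$ and design satisfying Condition L, and every $\vartheta$, the following hold.
\begin{enumerate}
\item[(i)] With probability at least $1-n^{-A}$ over $\mathbf Y\sim L_\vartheta$, the distribution of $\tilde Z$ is within total variation distance $n^{-A}$ of $\pr_\vartheta(Z\in\cdot\mid\mathbf Y)$.
\item[(ii)] With expectation taken over the algorithm,
\[
\sum_{\mathbf y}\E\,|\hat L_\vartheta(\mathbf y)-L_\vartheta(\mathbf y)|\le n^{-A}.
\]
\end{enumerate}
\end{theorem}

Part (ii) also controls the algorithm when it is run at a wrong parameter. If the data have any distribution $Q$, Markov's inequality gives
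\begin{equation}\label{transfer}
\pr\bigl\{|\hat L_\vartheta(\mathbf Y)-L_\vartheta(\mathbf Y)|>\delta\,Q(\mathbf Y)\bigr\}\le n^{-A}/\delta.
\end{equation}
So the relative error is small at any parameter that fits about as well as the truth, and a poorly fitting parameter is unlikely to appear competitive. Because Theorem~\ref{thm:sample} has no exceptional parameter values, a global search becomes possible.

\begin{theorem}\label{thm:mle}
Fix $p,T,b,K$ and $A$. There is a randomized algorithm, running in time $n^{O(AKp)}$, that takes only the design and the data and returns a parameter $\hat\vartheta$ and a number $\hat\ell$. Suppose that $n$ is sufficiently large, Condition L holds, and the data come from \eqref{model} with at most $K$ communities. Then, with probability at least $1-n^{-A}$,
\[
\ell(\hat\vartheta)\ge\sup_\vartheta\ell(\vartheta)-n^{-A}\qquad\text{and}\qquad \bigl|\hat\ell-\sup_\vartheta\ell(\vartheta)\bigr|\le n^{-A}.
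\]
The supremum is over all parameters with $K$ communities. The required size of $n$ depends only on $p,T,b,K,A$.
\end{theorem}

The true parameter may depend on $n$ in any way. The assumption that the transitions are random cannot be dropped.

\begin{theorem}\label{thm:hard}
Consider Example 2 without offsets, with $T=1$, $K=2$ and $b=1$. For every $\alpha\in(0,1)$, it is NP-hard to approximate $\sup_\vartheta\ell(\vartheta)$ within additive error $n^{2-\alpha}$, given $(\mathbf y_0,\mathbf y_1)$. This remains true when every node has at least $n^{1-\alpha}$ neighbors and non-neighbors in $\mathbf y_0$, so that Condition L holds for large $n$.
\end{theorem}

\section{Model selection}\label{sec:selection}

Access to the likelihood makes it possible to choose $K$ without conditioning on estimated memberships. Fix an upper bound $K_{\max}$ and put $a_*=6K_{\max}(p+1)$. For $K\le K_{\max}$, let $\mathcal N_K$ be the parameter grid of Appendix~\ref{app:theorems} for $A=1$, which has at most $n^{a_*}$ points. Compute $\hat L_\vartheta$ on each grid with error $n^{-2a_*-4}$ in Theorem~\ref{thm:sample}(ii), and define
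\[
\hat L_K=\max_{\vartheta\in\mathcal N_K}\hat L_\vartheta(\mathbf Y),\qquad
\hat K=\min\Bigl\{K:\ \hat L_K\ge n^{-a_*-2}\max_{J\le K_{\max}}\hat L_J\Bigr\}.
\]
This rule takes polynomial time. It competes with every test of sufficiently small level, however expensive the test is to compute.

\begin{theorem}\label{thm:selection}
Fix $p,T,b,K_{\max}$, and assume Condition L with $K=K_{\max}$. Let the data come from \eqref{model} with $K_0\le K_{\max}$ communities. Then $\pr(\hat K>K_0)=O(1/n)$. Moreover, let $\mathcal R$ be any set of data with probability at most $n^{-2a_*-4}$ under every parameter with fewer than $K_0$ communities. Then
\[
\pr(\hat K\ne K_0)\le\pr(\mathbf Y\notin\mathcal R)+O(1/n).
\]
The implied constants depend only on $p,T,b,K_{\max}$.
\end{theorem}

\section{Computation}\label{sec:computation}

The algorithm first makes the distinctions between communities that the data settle beyond doubt. It resolves the rest by simulation. Given $\vartheta$, discard any community with $\pi_k=0$, and write
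\[
r=K\log n,\qquad |a|_v=(a'B_va)^{1/2}.
\]
For each node $v$, join communities $k$ and $l$ if $|\theta_k-\theta_l|_v\le\log n$. We call the connected components the \emph{groups at $v$}. They do not depend on the data, and each has diameter at most $r$ in $|\cdot|_v$. Let $g_v$ be the group containing $Z_v$. We estimate it by the group $\hat g_v$ containing
\begin{equation}\label{star}
\hat k_v=\argmax_k\ \prod_{w\ne v}\ \sum_l\pi_lP_{vw}(Y_{vw}\mid\theta_k+\theta_l).
\end{equation}

List the dyads in a fixed order $e_1,\dots,e_{m_*}$, where $m_*=\binom n2$. For a vector of groups $g$, let $\mu_m$ be the posterior of $Z$ given $g$ and $Y_{e_1},\dots,Y_{e_m}$. Thus $\mu_0$ is a product measure. A \emph{Metropolis step} for $\mu_m$ does nothing with probability $1/2$. Otherwise it picks $(v,k)$ uniformly from $\{1,\dots,n\}\times\{1,\dots,K\}$ and proposes to set $z_v=k$, accepting with the usual probability.

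\begin{algorithm}[htpb]
\caption{Annealing over dyads, with $M$ chains and $s$ steps per dyad}
\begin{itemize}
\item Compute $\hat g$ from \eqref{star} and use it as $g$. Draw $z^{(1)},\dots,z^{(M)}$ independently from $\mu_0$.
\item For $m=1,\dots,m_*$, with $e_m=uv$:
\begin{itemize}
\item \textbf{Predict}: set $\hat q_m=M^{-1}\sum_{j=1}^M P_{e_m}\bigl(y_{e_m}\mid\theta_{z^{(j)}_u}+\theta_{z^{(j)}_v}\bigr)$.
\item \textbf{Update}: move each $z^{(j)}$ independently by $s$ Metropolis steps for $\mu_m$.
\end{itemize}
\item Return $\tilde Z=z^{(1)}$ and $\hat L_\vartheta(\mathbf y)=\pr_\vartheta(g=\hat g)\prod_m\hat q_m$, where the first factor is the prior probability of the fixed vector $\hat g$.
\end{itemize}
\end{algorithm}

\bigskip
\noindent\textbf{Remark 2}: It suffices to take $s$ of order $nKr^2\log n$. Posterior sampling needs only $M=1$. Since dyads are added one at a time, every $\mu_m$ is a posterior under a correctly specified model. The analysis depends on this property, which tempering the likelihood would destroy.

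\bigskip
\noindent\textbf{Remark 3}: The exponent $32$ and the running times are far from practical, and we do not propose Algorithm 1 as a replacement for variational EM on large data. The results do not cover bounded degrees. With fixed memberships and $T\ge2$, they also do not cover statistics that depend on other dyads after time $0$.

\appendix
\section*{Appendix}

\section{Preliminaries and recovery of the groups}

Constants $c,C>0$ depend only on $p,T,b$ and may change from line to line. We take $n$ large and put $\epsilon=r^{-16}$. Taking traces in Condition L gives $p\le nT\epsilon^2$, so $r\le n$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $Ce^{-c\log^2n}$. This property survives polynomially many intersections. By Markov's inequality, the conditional failure probability of such an event, given any $\sigma$-field, is at most $e^{-c\log^2n}$ w.o.p.

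We use the matrix Freedman inequality \citep{tropp}. If $X_j$ are symmetric $d\times d$ martingale differences with $\|X_j\|\le R$ and $\|\sum_j\E(X_j^2\mid\text{past})\|\le\varrho^2$ almost surely, then
\begin{equation}\label{freedman}
\pr\Bigl(\Bigl\|\sum_jX_j\Bigr\|\ge t\Bigr)\le2d\exp\Bigl(-\frac{t^2/2}{\varrho^2+Rt/3}\Bigr).
\end{equation}

Let $\varsigma$ be the logistic function and $\ell_e(\eta)=\log P_e(Y_e\mid\eta)$. Define
\[
\omega_{t,e}=|Y_{t,e}-\varsigma(o_{t,e})|,\quad \hat B_e=\sum_t\omega_{t,e}x_{t,e}x_{t,e}',\quad \|a\|_e^2=a'\hat B_ea,\quad \tau_{v,e}=\tr(B_v^{-1}\hat B_e).
\]
Write $\E_0$ for expectation at $\eta=0$. Then $\E_0\hat B_e=2B_e$. A bounded shift of the argument changes each of $\varsigma$, $1-\varsigma$ and the derivative $\dot\varsigma=\varsigma(1-\varsigma)$ by a bounded factor. Also $|\ddot\varsigma|\le\dot\varsigma$ and $\dot\varsigma(o_{t,e})\le\omega_{t,e}\le1$. Hence, for $\eta\in2\Theta$,
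\begin{gather}
c\le P_e(y\mid\eta)/P_e(y\mid0)\le C,\qquad 0\preceq-\nabla^2\ell_e\preceq C\hat B_e,\label{ratio}\\
|a'\nabla\ell_e|\le C\|a\|_e,\qquad |\nabla^3\ell_e[a_1,a_2,a_3]|\le C\|a_1\|_e\|a_2\|_e\max_t|x_{t,e}'a_3|.\label{deriv}
\end{gather}
For $e\ni v$, Condition L and \eqref{ratio} give
\begin{equation}\label{lev}
\max_t|x_{t,e}'a|\le\epsilon|a|_v,\qquad \|a\|_e^2\le\tau_{v,e}|a|_v^2,\qquad \tau_{v,e}\le T\epsilon^2,\qquad \sum_{e\ni v}\E\tau_{v,e}\le C.
\end{equation}
The last bound holds under any mixture of parameter values in $2\Theta$, and in particular conditionally on $Z$. By \eqref{freedman}, w.o.p.
\begin{equation}\label{obsinfo}
\sum_{e\ni v}\tau_{v,e}\le C\quad\text{for all }v.
\end{equation}

\begin{lemma}\label{lem:groups}
W.o.p., $\hat g=g$.
\end{lemma}

\begin{proof}
Fix a dyad $e$, and let $\bar P(y\mid\theta)=\sum_l\pi_lP_e(y\mid\theta+\theta_l)$ and $P_0=P_e(\cdot\mid0)$. For $\theta,\theta+a\in\Theta$, put
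\[
f=\bar P(\cdot\mid\theta+a)-\bar P(\cdot\mid\theta),\qquad \mathcal H=\sum_yf(y)^2/P_0(y).
\]
By \eqref{ratio}, the squared Hellinger distance between the two distributions is at least $c\mathcal H$. We claim that $\mathcal H\ge c\,a'B_ea$.

For a history $h$ through time $t-1$, let $h^*$ extend $h$ by the outcome that is less likely under $P_0$, breaking ties arbitrarily. Then $P_0(h^*)$ is within constant factors of $P_0(h)\dot\varsigma(o_t)$. Differentiate $P_e(h^*\mid\eta)$ in the direction $a$. The time-$t$ term of the score is $x_t'a$ times a factor of fixed sign and of magnitude at least $c$. Integrating along the segment and averaging over $l$ gives
\[
|f(h^*)|\ge P_0(h^*)\Bigl(c|x_t'a|-C\sum_{j<t}\omega_j|x_j'a|\Bigr).
\]
Put $i_t=\E_0\{\dot\varsigma(o_t)(x_t'a)^2\}$. Solve the last inequality for $|x_t'a|$, square, multiply by $P_0(h^*)$ and sum over $h$. By Cauchy--Schwarz, $\sum_hf(h^*)^2/P_0(h^*)\le\mathcal H$, so we obtain $i_t\le C\mathcal H+C\sum_{j<t}i_j$. Induction gives $a'B_ea=\sum_ti_t\le C\mathcal H$, as claimed.

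Given $Z_v=k$, the dyads at $v$ are independent, with the distributions appearing in \eqref{star}. Bounding the error of a likelihood ratio test by the product of Hellinger affinities gives
\[
\pr(\hat k_v=l\mid Z_v=k)\le\exp(-c|\theta_k-\theta_l|_v^2).
\]
If $k$ and $l$ lie in different groups, this is at most $e^{-c\log^2n}$. A union bound completes the proof.
\end{proof}

\section{Exchanging labels between two posterior draws}

\begin{lemma}\label{lem:ising}
Let $W$ be symmetric with zero diagonal, and let $\sigma\in\{-1,1\}^n$ have distribution proportional to $\exp(\sigma'W\sigma/2)$. Put $\xi=\max_u\sum_vW_{uv}^2$. There are absolute constants $c_1,C_1>0$ such that, if $\xi\le c_1$, every function $F$ satisfies
\[
(1-\|W\|-C_1\xi)\,\var F\le\sum_u\E\,\var(F\mid\sigma_{-u}).
\]
\end{lemma}

\begin{proof}
Let $m_u=\tanh(\sum_vW_{uv}\sigma_v)$ and $s_u=1-m_u^2$. Let $\partial_uF$ be half the difference between the values of $F$ at $\sigma_u=1$ and $\sigma_u=-1$. A superscript $u$ means that $\sigma_u$ is flipped. We have
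\begin{gather*}
Q_uF:=F-\E(F\mid\sigma_{-u})=(\sigma_u-m_u)\partial_uF,\\
\E\{(\sigma_u-m_u)G\}=\E(s_u\partial_uG),\qquad \partial_u(FG)=G\,\partial_uF+F^u\partial_uG.
\end{gather*}
Put $\mathcal E_u=\E(Q_uF)^2=\E\{s_u(\partial_uF)^2\}$. Fix $u\ne v$, and write $w=W_{uv}$ and $\phi=\partial_u\partial_vF$. These identities give
\[
\E(Q_uF\,Q_vF)=-\E\{s_u(\partial_um_v)\,\partial_uF\,\partial_vF\}+\E\{s_u\,\partial_uF\,\phi\,(\sigma_v-m_v^u)\}.
\]
For small $w$, uniformly in the configuration,
\[
\partial_um_v=ws_v\{1+O(w)\},\quad m_v^u-m_v=O(w)s_v,\quad \partial_vs_u=O(w)s_u,\quad s_u^v\ge s_u/2.
\]
In the second expectation, replace $m_v^u$ by $m_v$ and sum by parts in $\sigma_v$. Since $\phi$ does not depend on $\sigma_v$, this expectation is at least
\[
\E\bigl\{s_us_v\bigl(\phi^2/2-C|w\phi\,\partial_uF|\bigr)\bigr\}\ge-Cw^2\mathcal E_u.
\]
The first term is at least $-w\E(s_u\partial_uF\,s_v\partial_vF)-Cw^2(\mathcal E_u+\mathcal E_v)$. Summing over ordered pairs and using $s_u\le1$, we get
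\[
\E\Bigl(\sum_uQ_uF\Bigr)^2\ge(1-\|W\|-C_1\xi)\sum_u\mathcal E_u.
\]
The operator $\sum_uQ_u$ is self-adjoint and nonnegative, and its kernel consists of the constants. Applied to an eigenfunction, the last inequality shows that every nonzero eigenvalue is at least $1-\|W\|-C_1\xi$.
\end{proof}

Now fix $g$ and $m$, and write $\mu=\mu_m$ and $\mathcal F=\{e_1,\dots,e_m\}$. Abbreviate $\ell_e(\theta_k+\theta_l)$ to $\ell_e(k,l)$. For two membership vectors $z,z^*$ in the support of $\mu$, define
\begin{equation}\label{W}
W_{uv}=\tfrac12\bigl\{\ell_e(z_u,z_v)+\ell_e(z_u^*,z_v^*)-\ell_e(z_u,z_v^*)-\ell_e(z_u^*,z_v)\bigr\},\qquad e=uv\in\mathcal F,
\end{equation}
and set the other entries to zero. For $\gamma>0$, call $(z,z^*)$ \emph{$\gamma$-good} if $\xi\le c_1$ and $1-\|W\|-C_1\xi\ge\gamma$. Let $\beta$ be the $\mu\otimes\mu$ probability that the pair is not $\gamma$-good. Let $z^{v,k}$ be $z$ with coordinate $v$ set to $k$.

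\begin{lemma}\label{lem:swap}
Every function $f$ on the support of $\mu$ satisfies
\[
\var_\mu f\le\frac2\gamma\,\mathcal D(f)+2\beta\|f\|_\infty^2,\qquad
\mathcal D(f)=\sum_{z,v,k}\min\{\mu(z),\mu(z^{v,k})\}\{f(z)-f(z^{v,k})\}^2.
\]
\end{lemma}

\begin{proof}
Let $\sigma\in\{-1,1\}^n$ act on pairs by exchanging $z_v$ and $z_v^*$ wherever $\sigma_v=-1$. This conjugates $W$ by $\mathrm{diag}(\sigma)$, so goodness is a property of orbits. The prior weight of a pair is constant on its orbit, and dyad $uv$ contributes a constant plus $W_{uv}\sigma_u\sigma_v$ to its log-weight. Conditionally on the orbit, $\mu\otimes\mu$ is therefore the image of the Ising model of Lemma~\ref{lem:ising}.

The function $F=f(z)-f(z^*)$ is odd in $\sigma$, so it has mean zero on every orbit. Also $\var_\mu f=\E F^2/2$. Bad orbits contribute at most $2\beta\|f\|_\infty^2$ to this quantity. Apply Lemma~\ref{lem:ising} on the good orbits. Let $w=\mu(z)\mu(z^*)$, and let $w^v$ and $F^v$ be the values of $w$ and $F$ after the exchange at $v$. Since $w^2w^v/(w+w^v)^2\le\min(w,w^v)$, the good orbits contribute at most
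\[
\frac1{2\gamma}\sum_{v,z,z^*}\min(w,w^v)(F-F^v)^2
\le\frac2\gamma\sum_{v,z,k}\{f(z)-f(z^{v,k})\}^2\sum_{z^*:\,z_v^*=k}\min(w,w^v).
\]
Here we used the symmetry between $z$ and $z^*$. The inner sum is at most $\mu(z)$, and it is also at most $\mu(z^{v,k})$.
\end{proof}

\section{The exchange model is at high temperature}

\begin{lemma}\label{lem:main}
Fix $g$ and $\mathcal F$. Draw $(Z,Y_{\mathcal F})$ from the model conditionally on $g$. Given $Y_{\mathcal F}$, draw $Z^*$ independently from the posterior $\mu$. Then w.o.p.\ the matrix \eqref{W} of $(Z,Z^*)$ satisfies
\[
\|W\|\le1-cr^{-2},\qquad \max_u\sum_vW_{uv}^2\le C\epsilon^2r^4.
\]
\end{lemma}

\begin{proof}
All probabilities are conditional on $g$, and all dyads belong to $\mathcal F$. The $Z_v$ remain independent. Let $\pi^v$ be the distribution of $Z_v$, and put
\[
\bar\theta_v=\E\theta_{Z_v},\qquad \eta_{uv}=\bar\theta_u+\bar\theta_v,\qquad \delta_v=\theta_{Z_v}-\theta_{Z_v^*}.
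\]
Both $|\delta_v|_v$ and $|\theta_{Z_v}-\bar\theta_v|_v$ are at most $r$. By \eqref{deriv} and \eqref{lev},
\begin{equation}\label{weak}
P_{uv}(y\mid\theta+\tilde\theta)=\{1+O(\epsilon r)\}P_{uv}(y\mid\eta_{uv})\quad\text{if } |\theta-\bar\theta_u|_u\le r,\ |\tilde\theta-\bar\theta_v|_v\le r,
\end{equation}
for $\theta,\tilde\theta\in\Theta$. Let $I_e$ be the Fisher information at $\eta_e$, and put
\[
D_v=\sum_{e\ni v}I_e\preceq CB_v,\qquad \tilde D_v=D_v+r^{-5}B_v.
\]
These matrices are not random.

\medskip
\noindent\emph{Step 1: Replacing observed by expected information.}
The entry $W_{uv}$ is an average of $\frac12\delta_u'\nabla^2\ell_e\,\delta_v$ over a parallelogram. Thus $|W_{uv}|\le C\|\delta_u\|_e\|\delta_v\|_e\le C\epsilon r\|\delta_u\|_e$, and \eqref{obsinfo} gives the second assertion of the lemma.

We will use the following bound. A symmetric matrix with zero diagonal and entries bounded in absolute value by $h_{u,e}h_{v,e}$, for $e=uv$, has norm at most $\max_v\sum_{e\ni v}h_{v,e}^2$. Evaluating the Hessian at $\eta_e$ changes $W_{uv}$ by at most $C\epsilon r\|\delta_u\|_e\|\delta_v\|_e$. By \eqref{obsinfo}, this changes $W$ by $O(\epsilon r^3)$ in norm.

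Let $X_e$ be the symmetric $np\times np$ matrix whose only nonzero blocks are $B_u^{-1/2}\nabla^2\ell_e(\eta_e)B_v^{-1/2}$ in position $(u,v)$ and its transpose. Given $Z$, these matrices are independent. By \eqref{ratio} and \eqref{lev}, $\|X_e\|\le C\epsilon^2$ and $\|\sum_e\E(X_e^2\mid Z)\|\le C\epsilon^2$. By \eqref{freedman}, w.o.p.\ their sum is within $C\epsilon r$ of its conditional mean. By \eqref{weak}, replacing $\E\{\nabla^2\ell_e(\eta_e)\mid Z\}$ by $-I_e$ changes this mean by $O(\epsilon r)$ in norm. Consequently, w.o.p.,
\begin{equation}\label{W0}
\|W-W^0\|\le C\epsilon r^3,\qquad W^0_{uv}=-\tfrac12\delta_u'I_{uv}\delta_v\quad(uv\in\mathcal F),
\end{equation}
where the other entries of $W^0$ vanish.

\medskip
\noindent\emph{Step 2: Reduction to a sum of small matrices.}
Let $N$ be the symmetric block matrix with blocks $\tilde D_u^{-1/2}I_{uv}\tilde D_v^{-1/2}$ for $uv\in\mathcal F$, and zero otherwise. Since $2|a_1'I_ea_2|\le a_1'I_ea_1+a_2'I_ea_2$, we have $\|N\|\le1$. Put $|N|=(N^2)^{1/2}$, and let $R_v$ be the $v$th block column of $|N|^{1/2}$. Then $\sum_vR_vR_v'=|N|\preceq I$.

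For $e=vw$, \eqref{lev} gives $I_e\tilde D_w^{-1}I_e\preceq C\epsilon^2r^5I_e$. Hence the diagonal blocks of $N^2$ have norm at most $C\epsilon^2r^5$. Since $(a'|N|a)^2\le a'N^2a$ for unit vectors $a$,
\[
\max_v\|R_v\|^2\le\kappa:=C\epsilon r^{5/2}.
\]
For a family $X=(X_v)$ of symmetric $p\times p$ matrices, define
\[
\mathcal S(X)=\sum_vR_vX_vR_v'.
\]
Then $\|\mathcal S(X)\|\le\max_v\|X_v\|$ and $(R_vX_vR_v')^2\preceq\kappa\|X_v\|^2R_vR_v'$.

Let $\Xi_v=\frac12\tilde D_v^{1/2}\delta_v\delta_v'\tilde D_v^{1/2}$, so that $\|\Xi_v\|\le Cr^2$. Let $\Delta$ be the block diagonal $np\times n$ matrix with blocks $\tilde D_v^{1/2}\delta_v$. Since $W^0=-\frac12\Delta'N\Delta$ and $-|N|\preceq N\preceq|N|$,
\begin{equation}\label{reduce}
\|W^0\|\le\tfrac12\bigl\|\Delta'|N|\Delta\bigr\|=\|\mathcal S(\Xi)\|.
\end{equation}
We will use \eqref{freedman} three times in the following form.

\begin{itemize}
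\item[($*$)] A sum of $np\times np$ martingale differences of norm at most $C\kappa r^3$, with predictable quadratic variation of norm at most $C\kappa r^6$, has norm at most $\sqrt\kappa\,r^4$ w.o.p.
\end{itemize}

\medskip
\noindent\emph{Step 3: Comparison with the posterior from a single node's dyads.}
For $e=vw$ let $\bar P_e(y\mid\theta)=\sum_l\pi^w_lP_e(y\mid\theta+\theta_l)$. The posterior of $Z_v$ given only the dyads at $v$ is
\[
q_v(k)\propto\pi^v_k\prod_{e\ni v}\bar P_e(Y_e\mid\theta_k).
\]
Let $\Gamma_v$ be the covariance matrix of $\tilde D_v^{1/2}\theta_k$ when $k\sim q_v$. This would be the mean of $\Xi_v$ if $Z_v$ and $Z_v^*$ were independent draws from $q_v$. In particular, $\Gamma_v$ is a $Cr^2$-Lipschitz function of $q_v$ in total variation.

Condition on $Z_v=j$ and fix $k\in g_v$. The log-odds of $k$ against $j$ under $\mu(\cdot\mid Z_{-v})$ exceed those under $q_v$ by $\sum_{w:\,vw\in\mathcal F}U_w$, where
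\[
U_w=\log\frac{\pr(Z_w\mid Y_{vw},Z_v=k)}{\pr(Z_w\mid Y_{vw},Z_v=j)}.
\]
The $U_w$ are independent and satisfy $\E e^{U_w}=1$. Moreover, $|U_w|$ is at most the oscillation over $l\in g_w$ of $\ell_e(k,l)-\ell_e(j,l)$. Therefore
\[
|U_w|\le C\epsilon r\|\theta_k-\theta_j\|_e\le C\epsilon^2r^2,\qquad \sum_w\E U_w^2\le C\epsilon^2r^4.
\]
The identity $\E e^{U_w}=1$ implies $|\E U_w|\le C\E U_w^2$. By \eqref{freedman}, $|\sum_wU_w|\le C\epsilon r^3$ w.o.p. A union bound shows that w.o.p., for all $v$, the distribution $\mu(\cdot\mid Z_{-v})$ is within $C\epsilon r^3$ of $q_v$ in total variation.

The distribution of $Z_v$ given $Y_{\mathcal F}$ and $Z_1,\dots,Z_{v-1}$ is a conditional expectation of $\mu(\cdot\mid Z_{-v})$. It therefore obeys the same bound w.o.p., with a larger constant. The same holds for $Z^*$, because $(Z^*,Y_{\mathcal F})$ has the distribution of $(Z,Y_{\mathcal F})$.

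Now condition on $Y_{\mathcal F}$ and reveal the pairs $(Z_v,Z_v^*)$ in order. Given the past, $Z_v$ and $Z_v^*$ are independent, so w.o.p.\ $\|\E(\Xi_v\mid\text{past})-\Gamma_v\|\le C\epsilon r^5$ for every $v$. The differences $R_v\{\Xi_v-\E(\Xi_v\mid\text{past})\}R_v'$ satisfy the hypotheses of ($*$). Thus w.o.p.
\begin{equation}\label{step3}
\|\mathcal S(\Xi)-\mathcal S(\Gamma)\|\le C\epsilon r^5+\sqrt\kappa\,r^4.
\end{equation}

\medskip
\noindent\emph{Step 4: Averaging over the data and the memberships.}
Let $\Gamma_v^{-e}$ be defined as $\Gamma_v$ with dyad $e\ni v$ left out. The oscillation of $\log\bar P_e(Y_e\mid\theta_k)$ over $k\in g_v$ is at most $Cr\tau_{v,e}^{1/2}$. Hence
\begin{equation}\label{loo}
\|\Gamma_v-\Gamma_v^{-e}\|\le Cr^3\tau_{v,e}^{1/2}.
\end{equation}

First condition on $Z$ and reveal the independent dyads one by one. The Doob martingale of $\mathcal S(\Gamma)$ has, at $e=uv$, an increment $R_uX_{u,e}R_u'+R_vX_{v,e}R_v'$. By \eqref{loo},
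\[
\|X_{v,e}\|\le Cr^3\{\tau_{v,e}^{1/2}+\E(\tau_{v,e}^{1/2}\mid Z)\}.
\]
By \eqref{lev}, the increments have norm at most $C\kappa r^3$, and the predictable quadratic variation is at most
\[
C\kappa r^6\sum_v\sum_{e\ni v}\E(\tau_{v,e}\mid Z)\,R_vR_v'\preceq C\kappa r^6I.
\]
By ($*$), w.o.p.\ $\mathcal S(\Gamma)$ is within $\sqrt\kappa\,r^4$ of $\mathcal S(\E(\Gamma\mid Z))$.

Next fix $v$ and change $Z_w$ for some $w\ne v$. Among the dyads at $v$, this affects only the distribution of $e=vw$, and by \eqref{weak} only through a factor $1+O(\epsilon r)$. It does not affect the distribution of $\Gamma_v^{-e}$. By \eqref{loo}, $\E(\Gamma_v\mid Z)$ changes by at most $C\epsilon r^4(\E_0\tau_{v,e})^{1/2}$. The squares of these bounds sum to at most $C\epsilon^2r^8$. Azuma's inequality, applied entrywise given $Z_v$, shows that w.o.p.
\[
\max_v\|\E(\Gamma_v\mid Z)-\E(\Gamma_v\mid Z_v)\|\le C\epsilon r^5.
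\]

Finally, the matrices $\E(\Gamma_v\mid Z_v)$ are independent and have norm at most $Cr^2$, so ($*$) applies again. Altogether, w.o.p.,
\begin{equation}\label{step4}
\|\mathcal S(\Gamma)\|\le\max_v\|\E\Gamma_v\|+C\epsilon r^5+2\sqrt\kappa\,r^4.
\end{equation}

\medskip
\noindent\emph{Step 5: The posterior mean is at least as good as a linear estimator.}
Fix $v$, choose coordinates in which $B_v=I$, and write $D=D_v$. Then $\|D\|\le C$. Let $a=\theta_{Z_v}-\bar\theta_v$. It has mean zero and covariance $V\preceq r^2I$. Define
\[
s_e=\nabla\log\bar P_e(Y_e\mid\bar\theta_v),\qquad S=\sum_{e\ni v}s_e.
\]
Given $a$, the $s_e$ are independent, and $|s_e|\le C\epsilon$. By \eqref{ratio} and \eqref{deriv},
\[
\frac{\bar P_e(Y_e\mid\bar\theta_v+a)}{\bar P_e(Y_e\mid\bar\theta_v)}=1+s_e'a+O(\|a\|_e^2)=1+O(\epsilon r).
\]
The vector $s_e$ is a weighted average of $\nabla\ell_e(\bar\theta_v+\theta_l)$ over $l\in g_w$, where $e=vw$. Thus $h's_e=h'\nabla\ell_e(\eta_e)+O(\epsilon r\|h\|_e)$ for every $h$. Together with \eqref{weak}, this shows that the total Fisher information of the distributions $\bar P_e$ at $\bar\theta_v$ is $D+O(\epsilon r)$. It follows that
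\[
\E(S\mid a)=Da+O(\epsilon r^2),\qquad \var(S\mid a)\preceq D+C\epsilon rI.
\]
Put $G=V^{1/2}(I+V^{1/2}DV^{1/2})^{-1}V^{1/2}$, so that $\|G\|\le r^2$. The mean posterior covariance of $a$ is at most the mean square error matrix of the estimator $GS$, and
\[
\E\{(a-GS)(a-GS)'\}\preceq(I-GD)V(I-DG)+GDG+C\epsilon r^7I=G+C\epsilon r^7I.
\]
The eigenvalues of $G^{1/2}DG^{1/2}$ are $\lambda/(1+\lambda)$, where $\lambda$ ranges over the eigenvalues of $V^{1/2}DV^{1/2}$. These satisfy $\lambda\le Cr^2$. Recalling that $\tilde D_v=D+r^{-5}I$, we obtain
\begin{equation}\label{step5}
\|\E\Gamma_v\|\le\frac{Cr^2}{1+Cr^2}+r^{-3}+C\epsilon r^7\le1-cr^{-2}.
\end{equation}

Since $\epsilon=r^{-16}$, we have $\sqrt\kappa\,r^4=O(r^{-11/4})$. All the error terms in \eqref{W0}, \eqref{step3} and \eqref{step4} are therefore $o(r^{-2})$. Combining them with \eqref{reduce} and \eqref{step5} proves the lemma.
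\end{proof}

\section{Proofs of the theorems}\label{app:theorems}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
We first analyze Algorithm 1 with the true $g$. Take $\gamma=cr^{-2}$ with $c$ small, and let $\beta_m$ be the quantity $\beta$ for $\mu_m$. By Lemma~\ref{lem:main} and Markov's inequality, w.o.p.\ $\beta_m\le e^{-c\log^2n}$ for all $m$. Fix data with this property.

Let $\mathsf P_m$ be the Metropolis kernel for $\mu_m$. It is reversible and positive semidefinite, and its Dirichlet form is $\mathcal D/(4nK)$. Hence $\var_{\mu_m}(\mathsf P_mf)\le\var_{\mu_m}f-\mathcal D(f)/(4nK)$. The kernel does not increase the supremum norm, so Lemma~\ref{lem:swap} and induction give
\[
\var_{\mu_m}(\mathsf P_m^sf)\le\Bigl\{\Bigl(1-\frac{\gamma}{8nK}\Bigr)^s+2\beta_m\Bigr\}\|f\|_\infty^2.
\]
Apply this to $f=\mu_{m-1}/\mu_m$, which is at most $C$ by \eqref{ratio}. Put $A_1=A+4$ and take $s=\lceil CA_1nKr^2\log n\rceil$ with $C$ large. Then $\|\mu_{m-1}\mathsf P_m^s-\mu_m\|_{\rm TV}\le n^{-A_1-2}$. Markov kernels contract total variation, so these errors add. After stage $m$, each chain has distribution within $n^{-A_1}$ of $\mu_m$.

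By Lemma~\ref{lem:groups}, w.o.p.\ $\hat g=g$ and the posterior probability of $\hat g$ is at least $1-e^{-c\log^2n}$. Conditioning on $\hat g$ therefore changes the posterior by at most $e^{-c\log^2n}$ in total variation. This proves (i).

For (ii), take $M=n^{2A_1+1}$. The terms averaged in $\hat q_m$ are independent and, by \eqref{ratio}, lie within a constant factor of one another. Hoeffding's inequality shows that w.o.p.
\[
\hat q_m=\{1+O(n^{-A_1})\}\,\pr_\vartheta(Y_{e_m}\mid g,Y_{e_1},\dots,Y_{e_{m-1}})\quad\text{for all }m.
\]
Multiplying, and using the bound on the posterior probability of $\hat g$, gives $\hat L_\vartheta(\mathbf Y)=\{1+O(n^{-A-2})\}L_\vartheta(\mathbf Y)$ w.o.p. Consequently
\begin{equation}\label{under}
\sum_{\mathbf y}\E\{L_\vartheta(\mathbf y)-\hat L_\vartheta(\mathbf y)\}_+=O(n^{-A-2}).
\end{equation}

It remains to bound overestimation. Fix the algorithm's random numbers, and run it with an arbitrary fixed vector $g$ in place of $\hat g$. The chains used in $\hat q_m$ depend only on $y_{e_1},\dots,y_{e_{m-1}}$, so $\hat q_m$ sums to one over $y_{e_m}$. Hence $\prod_m\hat q_m$ sums to one over $\mathbf y$. Each data set uses only one vector of groups, and the prior probabilities of these vectors sum to one. Therefore
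\begin{equation}\label{subprob}
\sum_{\mathbf y}\hat L_\vartheta(\mathbf y)\le1.
\end{equation}
Since $L_\vartheta$ sums to one, the sum in (ii) is at most twice the left side of \eqref{under}. The algorithm makes at most $Mm_*s$ Metropolis steps, each costing $O(n)$ operations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mle}]
Put $h=n^{-A-4}$. Let $\mathcal N_K$ consist of the parameters whose proportions are multiples of $h$ and whose other coordinates are multiples of $h$ in $[-b,b]$. For large $n$ it has at most $n^a$ points, where $a=(A+5)K(p+1)$.

For every data set, $\log L_\vartheta$ is $Cn^2$-Lipschitz in $(\theta_1,\dots,\theta_K)$ in the maximum norm. Given $\pi$, round each $(1-Kh)\pi_k$ up to a multiple of $h$ and assign the remaining mass to one community. The resulting proportions are at least $(1-Kh)\pi_k$, so the likelihood is multiplied by at least $(1-Kh)^n$. Writing $L^*=\sup_\vartheta L_\vartheta(\mathbf Y)$, we obtain
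\[
\max_{\vartheta\in\mathcal N_K}L_\vartheta(\mathbf Y)\ge(1-n^{-A-1})L^*.
\]

Run Theorem~\ref{thm:sample} at every grid point with $A$ replaced by $a+2A+2$. Return the maximizer $\hat\vartheta$ of $\hat L_\vartheta$ and the logarithm $\hat\ell$ of the maximum. Let $L_0$ be the likelihood at the true parameter, so that $L_0\le L^*$. By \eqref{transfer} and a union bound, with probability at least $1-n^{-A-1}$,
\[
|\hat L_\vartheta-L_\vartheta|\le n^{-A-1}L_0\le n^{-A-1}L^*\quad\text{for all }\vartheta\in\mathcal N_K.
\]
On this event, both $L_{\hat\vartheta}$ and $e^{\hat\ell}$ are within $3n^{-A-1}L^*$ of $L^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We reduce from maximum cut \citep{karp}. Let $H$ be a graph with $m$ vertices, none isolated, and let $u(H)$ be the minimum number of uncut edges over bipartitions. Put $h=2m^j$, where $j$ is a large constant depending on $\alpha$. To form $\mathbf y_0$, replace each vertex of $H$ by $h$ nodes and each edge by a complete bipartite graph. Then add two disjoint cliques, each on $4mh$ new nodes. Thus $n=9mh$, and each node has at least $h$ neighbors and non-neighbors.

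In $\mathbf y_1$, no new edge forms. All edges of the first clique dissolve, and all edges of the second persist. In each complete bipartite graph, an $h/2$-regular subgraph persists.

Let $\Lambda$ be the maximum, over $\theta_1,\theta_2$ and $z$, of the log-likelihood given $Z=z$. Taking equal proportions shows that $\Lambda-n\log2\le\sup\ell\le\Lambda$. To compute $\Lambda$, note that both formation parameters should equal $-1$, whatever $z$ is. Denote the persistence parameters by $t_1\le t_2$. It is optimal to give the first clique label $1$ and the second label $2$.

Each node of the expanded copy of $H$ keeps exactly half of its edges, so these edges contribute
\[
-\sum_{uv}\log\bigl[2\cosh\{(t_{z_u}+t_{z_v})/2\}\bigr].
\]
The derivatives of this expression in $t_1$ and $t_2$ are at most $(mh)^2/2$ in absolute value. The cliques contribute a function that decreases in $t_1$ and increases in $t_2$, at rates at least $2\varsigma(-2)\binom{4mh}2>(mh)^2$. The optimum is therefore $(t_1,t_2)=(-1,1)$.

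At these values, an uncut edge costs $\log\cosh1$ more than a cut edge. The number of uncut edges is affine in the fraction of label $1$ in each set of $h$ nodes, so its minimum is $h^2u(H)$. Hence
\[
\Lambda=\Lambda_0-h^2u(H)\log\cosh1,
\]
where $\Lambda_0$ is explicit. For large $j$ we have $h\ge n^{1-\alpha/4}$ for all large $m$. An approximation within $n^{2-\alpha}$ then determines $u(H)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:selection}]
Let $L_0$ be the likelihood at the true parameter. The proof of Theorem~\ref{thm:mle} shows that $\hat L_{K_0}\ge L_0/2$ with probability $1-O(1/n)$. By \eqref{subprob}, $\E(\hat L_\vartheta/L_0)\le1$ for every $\vartheta$. A union bound over the grids gives $\max_J\hat L_J\le n^{a_*+1}L_0$ with probability $1-O(1/n)$. On these two events, $\hat K\le K_0$.

If $\vartheta$ has fewer than $K_0$ communities, Theorem~\ref{thm:sample}(ii) gives
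\[
\E\{\mathbf 1(\mathbf Y\in\mathcal R)\,\hat L_\vartheta/L_0\}=\sum_{\mathbf y\in\mathcal R}\E\hat L_\vartheta(\mathbf y)\le2n^{-2a_*-4}.
\]
By Markov's inequality and a union bound, except on an event of probability $O(1/n)$, the event $\mathbf Y\in\mathcal R$ implies $\hat L_K<n^{-a_*-3}L_0$ for all $K<K_0$. Together with $\hat L_{K_0}\ge L_0/2$, this excludes $\hat K<K_0$.
\end{proof}

\end{document}
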